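# A NEARLY LINEAR ITERATION BOUND FOR THE SIMPLEX METHOD ON SYSTEMS WITH SMALL BLOCKS AND FEW COUPLING ROWS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Suppose that a linear program has m independent equations. Of these, r ≥ 1 are arbitrary, and the rest fall into blocks of at most s equations, with no variable occurring in two blocks. Put w = (r+1)(s+1). For s ≥ 1 we give a rule for the entering column that leads from a feasible basis to an optimal basis, or to an unbounded edge, in

$$m\,(\log 2m)^{s-1}\,w^{O(s+\log w)}$$

iterations, whatever the coefficients and the number of variables. The bound holds with certainty when ties are resolved lexicographically. It holds in expectation, without any perturbation, when ties are resolved uniformly at random. For a system without blocks the corresponding bound is $m^{O(\log m)}$. The rule solves auxiliary linear programs and takes polynomial time per iteration on rational data. We also show that an opponent who resolves the ties can force $2^{\Omega(m^{1/3})}$ iterations on a general system, under every entering rule.

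## Background and Summary

Dantzig, Orden and Wolfe [1] proved that the simplex method terminates on degenerate problems when the ratio test is made lexicographically. Their argument is that no basis recurs, so their estimate of the number of iterations is the number of bases. It also needs the prescribed column to leave at every tie.

This paper strengthens the theorem in two directions, at the price of a particular choice of entering column. The estimate becomes nearly linear in the number of equations for block-angular systems, in the sense of [11], with small blocks and few coupling rows. In addition, for every system, a departure from the prescribed leaving column costs only the iteration in which it occurs.

For general systems, the best published bounds for efficient pivot rules are the subexponential expected bounds of [6], [7], [8]. Improving paths of quasi-polynomial length exist by [6], [9], [10]. Polynomial bounds are known in terms of the ratio of the largest to the smallest positive basic variable [12], [4], and for 0/1 polytopes [5]. These results restrict the numbers in the problem, which are arbitrary here. For fixed r and s one can also follow a parametric objective and count cells in the space of multipliers of the coupling rows, but the resulting polynomial has degree growing with r. Our bound is $O(m\log^{s-1}m)$ in that case. For fixed s it remains polynomial up to $r=2^{\sqrt{\log m}}$.

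As to ties, a random choice terminates with probability one [2]. Magnanti and Orlin [3] gave entering rules that terminate under any choice. Neither result supplies a subexponential bound. Kukharenko and Sanità [4] limit the degenerate iterations at a vertex to a linear number by controlling both the entering and the leaving column.

Several ideas are borrowed.

- Theorems I and II use the procedures of [4] and of [5, Lemma 5]. We add the observation that they lose nothing when the wrong column leaves.
- Theorem III adapts Kalai's halving recursion [6], [9], [10] to such errors.
- The tree of eliminations in Theorem IV follows Gupta et al. [14], who used it to maintain the rounding of Bárány and Grinberg [13] under updates.

The principal step is the proof of the main result, Theorem V. It maintains s+1 nested target solutions that change in only a few blocks at a time, and these confine the pivots to subproblems of size polynomial in w. Theorem VI draws the consequences for lexicographic and random ties. Theorem VII is the lower bound.

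Two limitations should be stated. No polynomial bound is obtained for unstructured systems. Also, like the rules of [4], [5], ours consults solutions of linear programs, including the given one. The results therefore concern the length of the simplex run and do not give a faster way to find an optimum.

## SECTION I

## THE SIMPLEX METHOD WITH UNRELIABLE TIES

Consider the problem

$$\text{maximize } cx \quad\text{subject to}\quad Ax=b,\quad x\ge 0, \tag{1}$$

where A has m rows and rank m. Nothing is assumed about degeneracy. Columns are identified with their indices. Statements about running time refer to rational data and use the polynomial solvability of linear programs [15].

Let B be the current feasible basis and x its solution. For e ∉ B let $z^e$ be the solution of Az = 0 that equals 1 at e and 0 at the other nonbasic columns. Every g with Ag = 0 satisfies

$$g=\sum_{j\notin B} g_j z^j . \tag{2}$$

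The column e is *improving* if $cz^e>0$. If no column is improving, B is an optimal basis. If an improving column with $z^e\ge0$ is selected, an unbounded edge has been found. In either event the run is over. Otherwise the *tied* columns are those that minimize $x_j/(-z^e_j)$ over $z^e_j<0$, and an iteration exchanges e for one of them.

Our rules select an improving column and *mark* one tied column. Any tied column may then leave. The iteration is *obeyed* if the marked one does. We bound the number of obeyed iterations, however many others occur between them.

For sets of columns R ⊆ C, the subproblem (C,R) is

$$\text{maximize } cy \quad\text{subject to}\quad Ay=b,\quad y_j=0\ (j\notin C),\quad y_j\ge0\ (j\in R). \tag{3}$$

Its value, possibly ±∞, is written val(C,R). The basis *fits* (C,R) if C∖R ⊆ B ⊆ C. The *dimension* of the subproblem is |C| − m.

A procedure working on (C,R) enters only columns of C, but the ratio test is always that of (1). The procedure is *interrupted*, and stops at once, if a column of C∖R leaves the basis. Until then the basis continues to fit. It is understood that every procedure also stops on finding an unbounded edge of (1).

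**Theorem I.** *Suppose that B fits a subproblem (C,R) of dimension d and that cx < val(C,R). There is a procedure ADVANCE that runs until cx increases or it is interrupted, and that contains at most d obeyed iterations.*

**Theorem II.** *If x is optimal for (1), there is a procedure that runs until the basis is optimal and contains at most m obeyed iterations.*

**Proofs.** For Theorem I put Z = {j ∈ R : $x_j=0$}. This set contains C∖B. Call g an *ascent direction* if it is supported in C and

$$Ag=0,\qquad cg>0,\qquad g_j\ge0\quad(j\in Z). \tag{4}$$

The notion depends on x but not on B. We maintain a set L ⊆ C∖B on which some ascent direction vanishes. Initially L is empty, and y − x is an ascent direction for any solution y of (3) with cy > cx.

At each iteration compute an ascent direction g vanishing on L. By (2) some e ∈ C∖B has $g_e>0$ and $cz^e>0$. Thus e ∉ L, and in particular |L| ≤ d − 1. Select e.

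If $z^e$ is nonnegative on Z, mark any tied column. Whichever column leaves lies outside Z. Either it has positive value, and cx increases, or it belongs to C∖R, and the procedure is interrupted.

Otherwise let q minimize $g_j/(-z^e_j)$ over the j ∈ Z with $z^e_j<0$, and let α be the minimum. Then q is basic and $x_q=0$. Hence q is tied, and x does not change in this iteration. Mark q. The vector $g+\alpha z^e$ is an ascent direction vanishing on L and at q. If q leaves, add it to L. If another column leaves, keep L as it is. Since L can grow at most d − 1 times, Theorem I follows.

For Theorem II call a vector of the form u = πA − c a *slack vector*. Every slack vector satisfies $uz^j=-cz^j$. We maintain a set G, with supp x ⊆ G ⊆ B, on which some nonnegative slack vector u vanishes. By duality we may start with G = supp x.

Let ū be the slack vector that vanishes on B. Its negative entries are at the improving columns. If there are any, let u′ be the last nonnegative point of the segment from u to ū. It vanishes on G and at some improving column e. Select e.

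Since $u'z^e<0$, some q ∈ B has $u'_q>0$ and $z^e_q<0$. Then q ∉ G, so $x_q=0$ and q is tied. Mark q. The column j that leaves has $x_j=0$, and we replace G by (G ∪ {e})∖{j}. This set contains supp x, lies in the new basis, and is a set on which u′ vanishes.

Thus |G| never falls, and it rises at each obeyed iteration. When |G| = m we have ū = u ≥ 0, and the basis is optimal. ∎

The vectors g and u can be computed afresh from L and G at each iteration. Both procedures therefore take polynomial time per iteration.

**Theorem III.** *Suppose that B fits a subproblem (C,R) of dimension at most d, that $|R|\le2^k$, and that θ is a real number with θ ≤ val(C,R). There is a procedure CLIMB(C,R,θ) that runs until cx ≥ θ or it is interrupted. It takes polynomial time per iteration, and its number of obeyed iterations is at most*

$$d\,2^{k+1}\binom{d+k}{k}. \tag{5}$$

**Proof.** The procedure tests its stopping conditions at the outset and after each of the following steps.

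1. For j ∈ R compute $v_j$ = val(C∖{j}, R∖{j}). Let H consist of ⌈|R|/2⌉ columns of R with the largest $v_j$.
2. If H ⊆ B, call CLIMB(C, R∖H, θ).
3. Choose a nonbasic h ∈ H and call CLIMB(C∖{h}, R∖{h}, min(θ, $v_h$)).
4. Call ADVANCE on (C,R).
5. Call CLIMB(C, H, θ).

In step 2 the basis fits, and removing sign conditions cannot lower the value. If that call stops while the present one continues, a column of H has left. Hence h exists in step 3. The basis fits there too, and $v_h\ge cx$.

If step 4 is reached, then $v_h\le cx<\theta$, so Theorem I applies. If step 5 is reached, then $cx>v_h\ge v_j$ for all j ∈ R∖H. By the definition of $v_j$, these variables are positive in every solution of (1) that is supported in C and has at least the present value. They are therefore basic and cannot leave. So the basis fits (C,H), and the call in step 5 stops only when the present call does.

In dimension zero, x is the only solution of (3), and the call stops at the outset. If |R| = 1 and the dimension is one, step 2 is skipped and step 3 does nothing. Every basic column then lies in C∖R, so step 4 ends the call. In all other cases the recursive calls have smaller R.

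Let E(d,k) be the largest possible number of calls to ADVANCE. We have shown that

$$E(0,k)=0,\qquad E(d,0)\le1,\qquad E(d,k)\le 2E(d,k-1)+E(d-1,k)+1 .$$

Induction with Pascal's identity gives $E(d,k)\le2^{k+1}\binom{d+k}{k}-1$. Theorem I now yields (5).

The recursion has depth at most |R| + 1, and a call that passes its initial test does not end before an iteration is made or the run is over. Hence only polynomially many calls begin or end between two iterations. Each solves at most |R| linear programs formed from the original data. ∎

## SECTION II

## SYSTEMS WITH SMALL BLOCKS

Let the rows of A be divided into r ≥ 1 *coupling rows* and blocks 1, …, N, where block i has $s_i$ rows and $1\le s_i\le s$. Let the columns be divided into sets $J_0,J_1,\dots,J_N$, so that the rows of block i vanish outside $J_i$. We regard $J_0$ as a block with $s_0=0$ rows. The division is part of the input, and a block may have any number of columns. Write $A_i$ for the submatrix formed by the rows and columns of block i.

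Every system has this form with r = m and s = 0. Upper bounds on individual variables, written with slack variables, are blocks with s = 1.

Put

$$w=(r+1)(s+1),\qquad D=1+(r+1)\lceil\log_2m\rceil,\qquad W=3wD. \tag{6}$$

For a set T of columns, the *defect* $\delta_i(T)$ is $|T\cap J_i|$ minus the rank of the corresponding columns of $A_i$. Two elementary facts about defects will be used.

First, let Â be A with the row c appended. If the columns of Â in T are independent, then

$$\sum_i\delta_i(T)\le r+1 . \tag{7}$$

Indeed, the left side is the dimension of the space of vectors supported in T and annihilated by all block rows. The remaining r + 1 rows of Â are injective on this space.

Second, the columns of a basis B have rank $s_i$ in each $A_i$. So if C ⊇ B and |C| = m + d, then

$$\delta_i(C)=|C\cap J_i|-s_i,\qquad \sum_i\delta_i(C)=r+d . \tag{8}$$

Call a column of C *movable* if its block has $\delta_i(C)>0$. By (8) there are at most (s+1)(r+d) movable columns. A solution of Az = 0 supported in C vanishes at the other columns of C. Those columns are basic, and they cannot leave while only columns of C enter.

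**Theorem IV.** *Let F be an independent set of columns of A, and let t be a vector that is nonnegative outside F. There is a polynomial-time map t′ = S(t,F) with the following properties.*

*(a) Ât′ = Ât, the vector t′ is nonnegative outside F, and supp t′ ⊆ supp t ∪ F.*

*(b) The defects of supp t′ ∪ F sum to at most r + 1.*

*(c) If two inputs (t,F) agree outside a set of ν blocks, then the outputs agree outside a set of at most Dν blocks that contains those ν.*

**Proof.** Place the blocks, of which there are at most m, at the leaves of a fixed binary tree of height at most ⌈log₂ m⌉. Process the nodes from the leaves upward, altering t as we go.

At a node, let U be the set of blocks below it in which supp t ∪ F has positive defect. As long as the columns of Â that lie in supp t ∪ F and in the blocks of U are dependent, choose a minimal dependence g among them. Since F is independent, g has a nonzero entry outside F, and we choose its sign so that some such entry is negative. These choices are made by a fixed rule depending only on F and t in the blocks of U. Add to t the largest multiple of g that keeps t nonnegative outside F.

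Each such step preserves (a) and removes a column from supp t ∪ F. When the node is finished, the defects of the blocks below it sum to at most r + 1, by (7). At the root this is (b).

A block whose defect is zero is never altered again. Now compare two inputs as in (c). The unaltered blocks are covered by at most ν⌈log₂ m⌉ maximal subtrees that contain no altered block. Each such subtree is processed identically for the two inputs, and at most r + 1 of its blocks can be touched afterward. This proves (c).

For the running time, scale Â to be integral and take the entries of g to be minors of Â. A step multiplies a common denominator of t by one such minor. It multiplies $\|t\|_\infty$ by at most $1+\|g\|_\infty$. There are no more steps than columns, so the length of the common denominator and of the numerators grows only by an additive polynomial. ∎

**Theorem V.** *From any feasible basis of (1) there is a rule, taking polynomial time per iteration, that runs until it reaches an optimal basis or an unbounded edge. However the ties are resolved, the run contains at most*

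$$K=P\,d\,2^{k+1}\binom{d+k}{k}+m \tag{9}$$

*obeyed iterations. Here d = (s+1)w and k = ⌈log₂((s+1)(r+d))⌉, while P = 1 for s = 0 and $P=1+mW^{s-1}$ for s ≥ 1. In particular,*

$$K\le m(\log 2m)^{s-1}w^{O(s+\log w)}\quad(s\ge1),\qquad K\le (2m)^{O(\log 2m)}\quad(s=0). \tag{10}$$

**Proof.** If (1) has a finite optimum, let θ be its value. Otherwise let θ be a number, of polynomial length, that exceeds the value of every basic solution. Fix once and for all a feasible $t^0$ with $ct^0=\theta$.

The run is divided into phases. At the start of a phase, with basis B, put $F_0=\emptyset$ and define for l = 1, …, s+1

$$t^l=S(t^{l-1},F_{l-1}),\quad T_l=\operatorname{supp}t^l\cup F_{l-1},\quad O_l=B\setminus T_l,\quad F_l=F_{l-1}\cup O_l . \tag{11}$$

The sets $O_l$ are disjoint subsets of B, so each $F_l$ is independent. By Theorem IV(a), the vector $t^l$ is nonnegative outside $F_{l-1}$, and $At^l=b$ and $ct^l=\theta$. Moreover

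$$T_{s+1}\setminus B\subseteq T_s\setminus B\subseteq\dots\subseteq T_1\setminus B. \tag{12}$$

Let $C=B\cup T_{s+1}$, and let R consist of the movable columns of C outside $F_s$. Then B fits (C,R), and $t^{s+1}$ shows that val(C,R) ≥ θ. The phase consists of the call CLIMB(C,R,θ).

If the call finds an unbounded edge, the run is over. If it attains cx ≥ θ, then x is optimal, and we finish by Theorem II. Otherwise it is interrupted. The column that left must then lie in $F_s$, since only movable columns can leave, and a new phase begins.

*The subproblem of a phase is small.* Let j be a nonbasic column of C, lying in block i. We claim that $\delta_i(T_l)>0$ for some l ≤ s+1.

Suppose not. By (12), j belongs to every $T_l$. The columns $B\cap J_i$ together with j are dependent in $A_i$, so $T_l$ cannot contain all of $B\cap J_i$. Thus each of the disjoint sets $O_1,\dots,O_s$ meets $J_i$. But $T_{s+1}$ contains all these sets as well as j. It therefore has at least s + 1 columns in a block with at most s rows, and its defect there is positive. This contradiction proves the claim.

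By Theorem IV(b), the nonbasic columns of C therefore lie in at most (s+1)(r+1) = w blocks. By the same statement, $T_{s+1}$ has at most sw + r + 1 ≤ d columns in these blocks. So the dimension is at most d, and $|R|\le(s+1)(r+d)\le2^k$. The obeyed iterations of the phase are bounded by (5).

*There are at most P phases.* For s = 0 the set $F_s$ is empty, and there is one phase. Let s ≥ 1, and suppose that a phase is interrupted by the departure of $q\in O_l$, where l ≤ s. Let primes denote the objects belonging to the next phase.

The new basis B′ lies in $B\cup T_{s+1}$ and contains $F_s\setminus\{q\}$. Together with (12), this gives

$$B'\setminus T_i=O_i\setminus\{q\}\qquad(1\le i\le s). \tag{13}$$

By induction on i in (11), the vectors $t^i$ and the sets $T_i$ are unchanged for i ≤ l. Also $O_i'=O_i$ for i < l, and $O_l'=O_l\setminus\{q\}$. In particular the pair $(t^l,F_l)$ changes in just one block.

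Suppose, for some i with l ≤ i < s, that $(t^i,F_i)$ changes in at most $D^{i-l}$ blocks. By Theorem IV(c), both $t^{i+1}$ and $F_i$ are unchanged outside a set of at most $D^{i+1-l}$ blocks. Outside that set $T_{i+1}$ is therefore unchanged. So is $O_{i+1}$, by (13) and because $q\notin O_{i+1}$. Hence $F_{i+1}$ is unchanged there as well.

It follows that for l < i ≤ s the set $O_i$ changes in at most $D^{i-l}$ blocks. By (8), a basis has at most sν + r columns in any ν blocks. Thus

$$|O_i'|\le|O_i|+sD^{i-l}+r\le|O_i|+wD^{i-l}. \tag{14}$$

Consider the nonnegative integer

$$\Psi=\sum_{i=1}^sW^{s-i}|O_i|\le mW^{s-1}.$$

By (14) and (6),

$$\Psi'-\Psi\le W^{s-l}\Bigl(-1+w\sum_{u\ge1}(D/W)^u\Bigr)=W^{s-l}\Bigl(-1+\frac{w}{3w-1}\Bigr)<0 .$$

There are consequently at most $mW^{s-1}$ interruptions. Adding the m obeyed iterations of Theorem II proves (9). The estimates (10) follow from $d\le w^2$, k = O(log w) and $W=O(w^2\log2m)$.

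Finally, (11) is computed in polynomial time, because the growth of lengths in Theorem IV is additive. Every phase except possibly the last contains an iteration. So the time per iteration is polynomial. ∎

The generalized method of [1] replaces b by a matrix M of rank m whose first column is b. It keeps the rows of $A_B^{-1}M$ lexicographically positive, where $A_B$ is the basis matrix. Any feasible starting basis has this property for the choice $M=(b,A_B)$.

**Theorem VI.** *Let K be as in (9). In each of the following cases there is an entering rule, taking polynomial time per iteration, that reaches an optimal basis or an unbounded edge within the stated bound.*

*(a) With the lexicographic ratio test, from a lexicographically feasible basis, at most K iterations are made.*

*(b) Suppose that no perturbation is made, and that each tied column leaves with probability at least p > 0, conditionally on the past. From any feasible basis, the expected number of iterations is at most K/p. For a uniform choice it is at most wK.*

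**Proof.** For (a) put $b(\varepsilon)=M(1,\varepsilon,\varepsilon^2,\dots)^{\mathsf T}$. For every basis, each entry of $A_B^{-1}b(\varepsilon)$ is a nonzero polynomial in ε. By Cramer's rule there is an ε > 0 of polynomial length at which all these polynomials have the sign of their first nonzero coefficient.

The feasible bases for b(ε) are then exactly the lexicographically feasible ones, and none is degenerate. Hence there is always just one tied column, and it is the lexicographic choice. Apply Theorem V to b(ε), which leaves the blocks as they were. Every iteration is obeyed.

For (b) use the entering columns of Theorem V. Each iteration is obeyed with conditional probability at least p. So p times the expected number of iterations is at most the expected number of obeyed ones, which is at most K. By (8) with C = B ∪ {e}, the vector $z^e$ has at most w nonzero entries. A uniform choice therefore has p ≥ 1/w. ∎

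For fixed r and s ≥ 1 these bounds are within a factor $O(\log^{s-1}m)$ of the best possible. Indeed, with m − r blocks $x_i+x_i'=1$, maximizing $\sum x_i$ from x = 0 requires m − r columns to enter. The bounds are polynomial in m whenever $s\log(w\log 2m)+\log^2w=O(\log m)$.

## SECTION III

## TIES RESOLVED BY AN OPPONENT

Some assumption on the ties is necessary for the bounds of Theorem VI.

**Theorem VII.** *For each h ≥ 2 there is a problem (1) with at most h³ equations and a finite optimum, together with a feasible basis whose solution is not optimal, with the following property. Under every entering rule, the ties can be resolved so that the first $3(2^h-h-1)$ iterations are all degenerate.*

**Proof.** Put $a_t=2^{t+1}-2$, so that $a_0=0$ and $a_{t+1}=2a_t+2$. In the variables $\lambda,y_1,\dots,y_h$, maximize λ subject to 0 ≤ λ ≤ 1 and

$$X(i,t)=y_i-a_t\lambda\ge0\qquad(0\le t\le h-1), \tag{15}$$

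$$Y(\{i,j\},t)=y_i+y_j-(2a_t+1)\lambda\ge0\qquad(i\ne j,\ \ 0\le t\le h-2). \tag{16}$$

Here X(i,0) is $y_i$ itself. The other forms, and 1 − λ, are slack variables. The number of equations is $h(h-1)+\binom h2(h-1)+1\le h^3$. The optimum is 1. Start at the origin with the slack basis, where only λ is improving.

Whenever an entering variable has been chosen at the origin, let Q be the set of the other h nonbasic forms. They vanish along the chosen edge, and λ increases along it. So they vanish at a unique point (y,1). Any form f of (15) or (16) that is negative at this point is tied, with ratio zero.

Such a form has an expansion $f=\sum_{g\in Q}\mu_g\,g-\eta\lambda$, where η = −f(y,1) > 0. If f leaves, the objective in terms of the new nonbasic variables is

$$\lambda=\Bigl(\sum_{g\in Q}\mu_g\,g-f\Bigr)\Big/\eta. \tag{17}$$

The next entering variable must therefore be some g ∈ Q with $\mu_g>0$, and f takes its place in Q. The coefficients $\mu_g$ can be read from the y-parts of the forms.

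Say that the run has *levels* $(t_1,\dots,t_h)$ if $Q=\{X(i,t_i):1\le i\le h\}$. Initially all levels are zero. If $t_i=t_j=t\le h-2$ with i ≠ j, the opponent makes three moves.

1. The form Y({i,j},t) has value −1, and the opponent lets it leave. By (17) it replaces X(i,t) or X(j,t). By symmetry suppose it replaces X(j,t). Now $y_i=a_t$ and $y_j=a_t+1$.
2. The form X(i,t+1) is negative, and the opponent lets it leave. Its y-part is that of X(i,t), which it must replace. Now $y_i=2a_t+2$ and $y_j=-1$.
3. The form X(j,0) is negative, and the opponent lets it leave. Its y-part is that of Y({i,j},t) − X(i,t+1), so it must replace Y({i,j},t).

The two levels t, t have become t+1, 0. Hence the sum $\sum_i2^{t_i}$ has increased by exactly one.

This sum starts at h. While it is less than $2^h-1$, the levels cannot all be distinct, and a repeated level is at most h − 2. The three moves can thus be made $2^h-h-1$ times without leaving the origin. ∎
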